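\documentclass[DIV=12]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{Conditioning of solutions to the\\dissipative Lyapunov equation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fasi and Hashemi: if $A+A^T$ is negative definite and $C$ is symmetric positive definite, then the solution to $AX+XA^T=-C$ satisfies $\kappa_2(X)\le\kappa_2(A+A^T)\kappa_2(C)$. One scalar identity yields the existence, uniqueness, and definiteness of $X$, together with the bound. We need no integrals, matrix exponentials, or stability theory. Their bound for symmetric positive definite $A$ and symmetric negative definite $C$ follows as a special case, without its dependence on the dimension. The same identity determines the worst case of $\kappa_2(X)$ when the positive definite matrices $-(A+A^T)$ and $C$ are prescribed.
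\end{abstract}

\section{The Lyapunov equation}

Let $A,C\in\R^{n\times n}$, and consider the Lyapunov equation
\begin{equation}\label{eq:lyap}
AX+XA^T=-C
\end{equation}
in the unknown $X\in\R^{n\times n}$. Up to the sign of the right-hand side, this is the case $B=-A^T$ of the Sylvester equation
\begin{equation}\label{eq:sylv}
AX-XB=C.
\end{equation}

Can we tell from the data that $X$ will be well conditioned? The answer matters in rounding error analysis, because an ill-conditioned approximate solution can have a tiny residual and yet a large backward error~\cite{high93}. Higham~\cite[p.~311]{high02} asks for conditions that exclude ill conditioning.

Fasi and Hashemi~\cite{faha26} give two such conditions for~\eqref{eq:lyap}. Their main upper bound~\cite[Thm.~4]{faha26} is
\begin{equation}\label{eq:main}
\kappa_2(X)\le\kappa_2(A+A^T)\,\kappa_2(C),
\end{equation}
which holds if $A+A^T$ is negative definite and $C$ is symmetric positive definite. They derive it from an integral representation of $X$. A separate argument~\cite[Thm.~1]{faha26}, based on Hadamard products, treats symmetric positive definite $A$ and symmetric negative definite $C$, and leads to $\kappa_2(X)\le n\kappa_2(A)\kappa_2(C)$.

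We prove both results without a formula for the solution. Evaluating~\eqref{eq:lyap} at an eigenvector \emph{of $X$} expresses the corresponding eigenvalue as a quotient of two Rayleigh quotients of the data, and~\eqref{eq:main} can then be read off. The same evaluation shows that the equation is uniquely solvable, so no prior result on matrix equations is required.

Testing a matrix equation on eigenvectors or singular vectors of its solution is an established device. Bhatia~\cite[Sec.~1.2]{bhat07} uses it to show that a Hermitian matrix $X$ is positive definite if $A$ and $AX+XA$ are. Leli\`evre, Nier, and Pavliotis~\cite[Lem.~2]{lnp13} write an equation of Lyapunov type in an eigenbasis of its solution, and observe that the skew-symmetric part of the coefficient drops out of the diagonal entries. Fasi and Hashemi themselves test~\eqref{eq:sylv} on the leading singular vectors in order to bound the separation of $A$ and $B$~\cite[Lem.~3]{faha26}. Identity~\eqref{eq:identity} below is the same calculation, which we use at both ends of the spectrum.

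Bounds on the extreme eigenvalues of $X$ also have a long history in control theory; see Smith~\cite{smit65}, Lancaster~\cite{lanc70}, and Yasuda and Hirai~\cite{yahi79}. To our recollection, the enclosure~\eqref{eq:pencil} below, which implies~\eqref{eq:main}, is due to Yasuda and Hirai. We have not been able to consult these three papers, and their proofs may also use eigenvectors of $X$. We therefore claim priority neither for the eigenvalue bounds nor for the device. Our contribution is to reduce both theorems of Fasi and Hashemi, including solvability and definiteness, to this one calculation.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:bounds} proves the two bounds and compares the argument with other proofs. Section~\ref{sec:worst} shows that the argument determines the worst case over all skew-symmetric parts of $A$, and Section~\ref{sec:examples} gives two examples.

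\section{Preliminaries}\label{sec:prelim}

All matrices are real. For nonsingular $M$ we write $\kappa_2(M)=\|M\|_2\|M^{-1}\|_2$. If $M$ is symmetric positive definite, then $\kappa_2(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$ and
\begin{equation}\label{eq:rayleigh}
0<\lambda_{\min}(M)\le v^TMv\le\lambda_{\max}(M),\qquad \|v\|_2=1.
\end{equation}

\begin{definition}
We say that $A\in\R^{n\times n}$ is strictly dissipative if $H=-(A+A^T)$ is positive definite.
\end{definition}

Since $v^THv=-2v^TAv$, this means that $v^TAv<0$ for all $v\ne0$.

\section{Bounds for strictly dissipative matrices}\label{sec:bounds}

The following statement contains~\cite[Thm.~4]{faha26}, under the same hypotheses.

\begin{theorem}\label{thm:main}
Let $A$ be strictly dissipative, let $H=-(A+A^T)$, and let $C$ be symmetric positive definite. Then~\eqref{eq:lyap} has exactly one solution $X$. This solution is symmetric positive definite, and
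\[
\kappa_2(X)\le\kappa_2(H)\,\kappa_2(C)=\kappa_2(A+A^T)\,\kappa_2(C).
\]
\end{theorem}

\begin{proof}
Whenever $Yv=su$ and $u^TY=sv^T$ for a scalar $s$, we have
\begin{equation}\label{eq:identity}
u^T(AY+YA^T)v=s\,(u^TAu+v^TAv).
\end{equation}
For unit vectors $u$ and $v$ the last factor is negative. Taking singular vectors of $Y$, we see that $AY+YA^T=0$ forces every singular value of $Y$ to vanish. The linear map $Y\mapsto AY+YA^T$ on $\R^{n\times n}$ is thus injective, hence bijective, and~\eqref{eq:lyap} has exactly one solution $X$. As $X^T$ is also a solution, $X=X^T$.

Now let $Xv=\lambda v$ with $\|v\|_2=1$. With $Y=X$, $u=v$, and $s=\lambda$, identity~\eqref{eq:identity} becomes
\begin{equation}\label{eq:quotient}
\lambda=\frac{v^TCv}{v^THv}.
\end{equation}
By~\eqref{eq:rayleigh}, every eigenvalue of $X$ therefore satisfies
\[
0<\frac{\lambda_{\min}(C)}{\lambda_{\max}(H)}\le\lambda\le\frac{\lambda_{\max}(C)}{\lambda_{\min}(H)},
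\]
and the ratio of the upper bound to the lower bound is $\kappa_2(H)\kappa_2(C)$.
\end{proof}

The symmetric case needs only a change of sign. The next result contains all the inequalities of~\cite[Thm.~1]{faha26}, and places before them a bound that does not involve $n$.

\begin{corollary}\label{cor:spd}
Let $A$ be symmetric positive definite with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $C$ be symmetric negative definite. Then~\eqref{eq:lyap} has exactly one solution $X$. This solution is symmetric positive definite, and
\[
1\le\kappa_2(X)\le\kappa_2(A)\kappa_2(C)
\le2\kappa_2(C)\lambda_{\max}(A)\max_i\sum_{j=1}^n\frac1{\lambda_i+\lambda_j}
\le n\,\kappa_2(A)\kappa_2(C).
\]
\end{corollary}

\begin{proof}
Replacing $(A,C)$ by $(-A,-C)$ does not change the solutions to~\eqref{eq:lyap}, so Theorem~\ref{thm:main} gives everything but the last two inequalities. The fractions $1/(\lambda_i+\lambda_j)$ are positive, and the largest is $1/(2\lambda_{\min}(A))$. Hence the maximal sum lies between $1/(2\lambda_{\min}(A))$ and $n/(2\lambda_{\min}(A))$.
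\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, the right-hand side of~\eqref{eq:quotient} is the Rayleigh quotient of $G=H^{-1/2}CH^{-1/2}$ at $H^{1/2}v$. Thus the proof also gives
\begin{equation}\label{eq:pencil}
\lambda_{\min}(G)\le\lambda_{\min}(X)\le\lambda_{\max}(X)\le\lambda_{\max}(G),
\end{equation}
and so $\kappa_2(X)\le\kappa_2(G)$. This can be much smaller than the bound in~\eqref{eq:main}: if $C=H$, then $G=X=I$, however ill conditioned $H$ is.
\end{remark}

\subsection{Comparison with other proofs}

The proof of~\eqref{eq:main} in~\cite{faha26} starts from
\begin{equation}\label{eq:integral}
X=\int_0^\infty e^{tA}Ce^{tA^T}\,dt.
\end{equation}
It bounds $e^{tA}$ and $e^{-tA}$ by means of logarithmic norms, converts these estimates into Loewner bounds on the integrand, and applies a lemma on the monotonicity of improper matrix integrals. The proof for symmetric $A$ uses the semidefiniteness of a Cauchy matrix, the Schur product theorem, and two spectral inequalities for Hadamard products. Identity~\eqref{eq:identity} replaces all of these ingredients.

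A quicker standard route is to compare $X$ with multiples of the identity, using
\[
A(X-tI)+(X-tI)A^T=-(C-tH).
\]
One shows that $A$ is Hurwitz stable, invokes the spectral criterion for unique solvability, and then applies the semidefinite form of Lyapunov's theorem to transfer the sign of $C-tH$ to $X-tI$, for two values of $t$. The work is then done by Lyapunov's theorem, whose usual proof is again~\eqref{eq:integral}. The proof of Theorem~\ref{thm:main} uses none of these three steps, and it never refers to the eigenvalues of $A$. Its only inputs are the rank--nullity theorem, the singular value decomposition, and the spectral theorem for symmetric matrices.

\section{Can the bound be improved?}\label{sec:worst}

Formula~\eqref{eq:quotient} retains only $n$ of the $n^2$ scalar equations in~\eqref{eq:lyap}. We now show that it nevertheless yields the best upper bound on $\kappa_2(X)$ that depends on $H$ and $C$ alone. The idea of satisfying the remaining equations by a choice of the skew-symmetric part is taken from~\cite[Lem.~2 and Eq.~(41)]{lnp13}. Nothing in Section~\ref{sec:bounds} relies on this result.

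\begin{proposition}
Let $n\ge2$, let $H,C\in\R^{n\times n}$ be symmetric positive definite, and set $q(v)=v^TCv/(v^THv)$. If $X_A$ denotes the solution to~\eqref{eq:lyap}, then
\[
\sup\bigl\{\kappa_2(X_A):A+A^T=-H\bigr\}
=\max\Bigl\{\frac{q(u)}{q(v)}:\|u\|_2=\|v\|_2=1,\ u^Tv=0\Bigr\}.
\]
\end{proposition}

\begin{proof}
Applying~\eqref{eq:quotient} to orthonormal eigenvectors for the extreme eigenvalues of $X_A$ shows that the left-hand side is at most the right-hand side. If $q$ is constant, both sides equal $1$, so assume that it is not.

Let $V=[v_1,\dots,v_n]$ be an orthogonal matrix for which the numbers $d_i=q(v_i)$ are distinct. Put $D=\diag(d_1,\dots,d_n)$, $h_{ij}=v_i^THv_j$, and $c_{ij}=v_i^TCv_j$, and define $\widetilde A=(a_{ij})$ by
\[
a_{ii}=-\frac{h_{ii}}2,\qquad a_{ij}=\frac{c_{ij}-d_ih_{ij}}{d_i-d_j}\quad(i\ne j).
\]
For all $i$ and $j$ we have $a_{ij}+a_{ji}=-h_{ij}$ and $a_{ij}d_j+d_ia_{ji}=-c_{ij}$. Hence $A=V\widetilde AV^T$ satisfies $A+A^T=-H$ and $X_A=VDV^T$, so that $\kappa_2(X_A)\ge q(v_1)/q(v_2)$.

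Up to signs, which do not affect $q$, any orthonormal pair can be placed in any two columns of a matrix in $SO(n)$. By continuity, it therefore suffices to show that the matrices $V$ with distinct $d_i$ are dense in $SO(n)$. Let $t=\max q$, and extend a unit maximizer of $q$ to an orthonormal basis. If $q$ were equal to $t$ on the whole basis, then the positive semidefinite matrix $tH-C$ would have zero trace and thus vanish, making $q$ constant. Hence $q$ takes different values on some orthonormal pair. It follows that, for each $i\ne j$, the real analytic function $V\mapsto q(v_i)-q(v_j)$ does not vanish identically on the connected manifold $SO(n)$, and so is nonzero on a dense open set. The intersection of these finitely many sets is dense.
\end{proof}

\section{Examples}\label{sec:examples}

Our first example shows that~\eqref{eq:main} is attained for every choice of the spectra of $H$ and $C$.

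\begin{example}
Let $0<h_1\le\dots\le h_n$ and $c_1\ge\dots\ge c_n>0$, and take $A=-\frac12\diag(h_i)$ and $C=\diag(c_i)$. Then $X=\diag(c_i/h_i)$, and
\[
\kappa_2(X)=\frac{c_1/h_1}{c_n/h_n}=\kappa_2(H)\kappa_2(C).
\]
Changing the signs of $A$ and $C$ shows that the bound $\kappa_2(A)\kappa_2(C)$ in Corollary~\ref{cor:spd} is attained as well.
\end{example}

The proof of Theorem~\ref{thm:main} uses the symmetry of $X$ to take $u=v$ in~\eqref{eq:identity}. For the Sylvester equation the left and right singular vectors can differ, and the definiteness of $C$ gives no positive lower bound on $u^TCv$. The next example shows that this is a real obstruction. It complements the examples in~\cite[Sec.~4]{faha26}, whose data are indefinite.

\begin{example}
For $\varepsilon>0$, let
\[
A=\begin{pmatrix}4&0\\0&1\end{pmatrix},\qquad
B=-\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad
C=\begin{pmatrix}10+5\varepsilon&8\\8&10+5\varepsilon\end{pmatrix}.
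\]
The matrices $A$, $-B$, and $C$ are symmetric positive definite, with $\kappa_2(A)=\kappa_2(B)=4$ and $\kappa_2(C)<9$. The unique solution to~\eqref{eq:sylv} is
\[
X=\begin{pmatrix}2+\varepsilon&1\\4&2+\varepsilon\end{pmatrix}.
\]
Its eigenvalues are $\varepsilon$ and $4+\varepsilon$, so $\kappa_2(X)\ge1+4/\varepsilon$, which is unbounded as $\varepsilon\to0$.
\end{example}

\end{document}
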